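# Price Updating in Combinatorial Prediction Markets of Low Information Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennock and Xia [17] characterized the securities that keep the prices of a logarithmic market scoring rule (LMSR) inside a decomposable Bayesian network. We study what it takes to price all other securities. The *capacity* κ of a portfolio is the largest mutual information it can create between two initially independent sides of a separator. The structure-preserving securities are those of capacity zero. We prove that for every portfolio, approximate pricing across a separator needs messages of size $e^{\Theta(\kappa)}$, up to a polynomial factor.

Our main theorem finds such messages efficiently for securities on two variables. If the domains and the position per variable are bounded, LMSR costs and prices can be approximated in polynomial time multiplied by $e^{O(\kappa)}$, whatever the treewidth of the traded pairs. In particular, Ising models of logarithmic capacity along a given tree have a fully polynomial randomized approximation scheme at every fixed temperature. Under standard assumptions, the theorem fails for CNF securities and for securities on seven variables.

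## 1 Introduction

A prediction market sells securities that pay \$1 if a stated event occurs, and their prices are read as probabilities. In a *combinatorial* market, the events are formulas over many variables. For example, if there is one variable for the daily movement of a stock index, a trader may bet that the index moves the same way on two particular days.

The usual market maker for this setting is Hanson's LMSR [9]. Its prices are coherent and its loss is bounded, but it has to sum over exponentially many outcomes. This is #P-hard even if each security mentions only two variables [6]. Such a market is an Ising model, so approximation is also NP-hard, even when the position on each variable is bounded [20]. Pairwise models nevertheless remain attractive, and they underlie a recent design for parlay markets [18].

Chen et al. [7] avoided this difficulty for tournaments by storing the prices in a Bayesian network. Pennock and Xia [17] extended the method to all decomposable networks and characterized the *structure-preserving* securities, whose trades never force the network to change.

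Two questions remain. First, the characterization does not distinguish a slight violation of the network's independences from a severe one. Second, the approximate update that Pennock and Xia proposed for other securities has no accuracy guarantee, and they asked for better methods. Importance sampling [23] can need exponentially many samples once many such trades accumulate. Convex relaxations [1] give up the LMSR prices.

**Our contribution.** We measure a portfolio by its *capacity* κ, the largest mutual information that it can create across a separator of the network. We prove three results.

1. Capacity determines the size of the messages needed for pricing, for every portfolio (Theorem 1). A list of about $e^{2\kappa}$ weighted valuations suffices, up to a polynomial factor. Every protocol that works for all prices on the two sides must exchange $\Omega(e^{\kappa/2})$ bits.
2. For securities on two variables, short lists can be computed efficiently (Theorem 2). With bounded domains and bounded position per variable, the running time is $e^{O(\kappa)}$ times a polynomial. Thus the algorithm takes polynomial time *whenever messages of polynomial size exist*. Positions within a clique are unrestricted. Arbitrary formulas may also be traded, up to a logarithmic total position across each separator.
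3. For securities on more variables, short messages can exist while pricing remains hard (Proposition 2).

The second result is also a theorem about inference. Bounds on mutual information across cuts are known in physics as *area laws* [22], and they are an ingredient of the algorithm of Landau et al. [12] for gapped quantum chains. We show that an area law alone suffices for classical pairwise models, provided that it holds for all priors on the two sides.

The closest guarantees we know assume a particular form of interaction. Berger et al. [4] bound the relaxation time of Glauber dynamics exponentially in the cutwidth. Achutha et al. [2] obtain quasi-polynomial time for quantum chains with bounded total interaction across each cut. Koehler et al. [11] need time exponential in the number of outlying eigenvalues. Capacity can be logarithmic when all of these quantities are large.

Our algorithm combines divide-and-conquer sequential Monte Carlo [15] with sensitivity sampling [13]. The main new step shows that the total sensitivity in a convex relaxation is controlled by the capacity of the original discrete problem (Theorem 3).

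## 2 Preliminaries

### 2.1 LMSR-based Combinatorial Markets

There are variables $X_1,\dots,X_n$, where $X_k$ takes values in $\{1,\dots,l_k\}$ and $l_k\ge2$. Let Ω be the set of their valuations. A *security* is a Boolean formula $F$, viewed as a function from Ω to $\{0,1\}$.

Let $b$ be the liquidity parameter. If $\Delta_jb$ shares of $F_j$ are outstanding, where $\Delta_j\in\mathbb R$, we call $|\Delta_j|$ the *position* in $F_j$ and $h=\sum_j\Delta_jF_j$ the *portfolio*. Given initial prices $\Pr_0$, let
$$Z(h)=\sum_{x\in\Omega}{\Pr}_0(x)\,e^{h(x)}.$$
A trade costs the resulting change in $b\log Z$. The price of $F$ is its probability under $\Pr_0e^h/Z(h)$, so
$$Z(h+F)/Z(h)=1+(e-1)\,\mathrm{price}(F).\tag{1}$$

Logarithms are natural unless a base is shown. We count arithmetic operations and exponentials as single steps. Polynomially many bits of precision suffice throughout.

### 2.2 Decomposable Networks and Their Cuts

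Let $\Pr_0$ be represented by a Bayesian network with a decomposable graph $G$. We fix a rooted *junction tree* of $G$ [14]. Each node $t$ carries a possibly empty clique $B_t$, called a bag. Every clique lies in some bag, and the bags containing any one variable are connected. By duplicating bags, we may assume that each node has at most two children.

We have $\Pr_0=\prod_t\psi_t$, where $\psi_t$ is a nonnegative table on $B_t$. Let τ be the number of nodes and Γ the total number of table entries.

The *separator* $S_t$ is the intersection of $B_t$ with its parent's bag, and is empty at the root. The other variables that occur in the subtree of $t$ form the *inside* $U_t$. All remaining variables form the *outside* $Y_t$. A security *crosses* $t$ if it mentions both an inside and an outside variable. A security on a clique crosses no node.

For each valuation $z$ of $S_t$, the *cut matrix* of $h$ is $H(u,y)=h(u,z,y)$. Its rows are the valuations of $U_t$, and its columns are the valuations of $Y_t$.

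### 2.3 Sketches and Sensitivities

Let $H$ be a real matrix, and let μ be nonnegative weights on its rows, not all zero. Write
$$\mu[y]=\sum_u\mu(u)e^{H(u,y)},\qquad \mu_y(u)=\frac{\mu(u)e^{H(u,y)}}{\mu[y]}.$$

**Definition 1** *Weights $\hat\mu$ are a δ-sketch of μ if $e^{-\delta}\mu[y]\le\hat\mu[y]\le e^{\delta}\mu[y]$ for every column $y$. The sensitivity of row $u$ is $s_\mu(u)=\max_y\mu_y(u)$. The total sensitivity of $H$ is $\sigma(H)=\sup_\mu\sum_us_\mu(u)$.*

The next lemma is the sampling method of Langberg and Schulman [13].

**Lemma 1** *Let $H$ have at most $|\Omega|$ columns, and let $\delta,\gamma\in(0,1)$. Suppose that $\hat s\ge s_\mu$ on the support of μ, and let $S$ be the sum of $\hat s$ over that support. Draw*
$$N=\lceil12S\delta^{-2}\log(2|\Omega|/\gamma)\rceil$$
*rows independently from $\hat s/S$, giving each draw $u$ the weight $S\mu(u)/(N\hat s(u))$. The result is a δ-sketch of μ with probability at least $1-\gamma$.*

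**Proof:** Fix $y$. For each draw $u$, the quantity $\mu_y(u)/\hat s(u)$ lies in $[0,1]$ and has mean $1/S$. The ratio $\hat\mu[y]/\mu[y]$ is $S$ times the average of these quantities. By the Chernoff bound, it differs from 1 by more than $\delta/2$ with probability at most $2e^{-\delta^2N/(12S)}$. Now take a union bound over $y$. □

## 3 A Connection between Price Updating and Mutual Information

A structure-preserving security keeps the two sides of each separator conditionally independent, for every compatible starting distribution. We keep the quantifier over starting distributions and measure how much dependence can arise.

**Definition 2** *The capacity $\kappa(H)$ of a matrix $H$ is the supremum of the mutual information $I(u;y)$ over all distributions*
$$P(u,y)\propto\mu(u)\,\nu(y)\,e^{H(u,y)},\qquad\mu,\nu\ge0.$$
*The capacity $\kappa(h)$ of a portfolio is the largest capacity of its cut matrices.*

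Adding $f(u)+g(y)$ to $H$ does not change its capacity, and $\kappa(H)=0$ exactly when $H$ has this form. Hence $\kappa(F)=0$ exactly when the distribution proportional to $e^F$ satisfies the conditional independence at every separator. This is equivalent to its compatibility with $G$ [14]. By Corollary 1 and Theorem 2 of [17], it is therefore equivalent to $F$ being structure preserving.

We relate capacity to sensitivity through submatrices that can be rescaled to resemble the identity. Exact diagonal submatrices play a similar role in the sparsification theorem of Brakensiek and Guruswami [5].

**Definition 3** *A diagonal of size $m$ in $H$ consists of rows $u_1,\dots,u_m$, columns $y_1,\dots,y_m$, and reals $\alpha_1,\dots,\alpha_m$ such that the numbers*
$$E_{ij}=\exp\big(H(u_j,y_i)+\alpha_j-H(u_i,y_i)-\alpha_i\big)$$
*satisfy $\sum_{i\ne j}E_{ij}\le1/4$. Let $D(H)\ge1$ be the largest size of a diagonal.*

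The rows of a diagonal are distinct, and so are its columns, since a repetition would give $E_{ij}E_{ji}=1$.

**Lemma 2** *Every matrix satisfies $e^\kappa\le\sigma\le16D^2$ and $D\le3e^\kappa$.*

**Proof:** The first inequality is the standard bound by Shtarkov's sum [19]. In Definition 2, the law of $u$ given $y$ is $\mu_y$. With $S=\sum_us_\mu(u)$, we get
$$I(u;y)\le\mathbb E_y\,\mathrm{KL}(\mu_y\,\|\,s_\mu/S)\le\log S.$$

For the second inequality, let $m=D+1$, and suppose that $S>4m^2$ for some μ. Draw $u_1,\dots,u_m$ independently from $s_\mu/S$. Let $y_i$ maximize $\mu_y(u_i)$, and let $e^{\alpha_i}=\mu(u_i)/s_\mu(u_i)$. Then $e^{H(u_i,y_i)+\alpha_i}=\mu[y_i]$, so
$$E_{ij}=\mu_{y_i}(u_j)/s_\mu(u_j).$$
For $j\ne i$, the expectation of this quantity over $u_j$ is $1/S$. Thus $\mathbb E\sum_{i\ne j}E_{ij}<1/4$, and there is a diagonal of size $D+1$. This contradiction shows that $\sigma\le4(D+1)^2\le16D^2$.

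For the last inequality, take a diagonal of size $D$ and let $P(u_j,y_i)\propto E_{ij}$. This distribution has the form in Definition 2. Each row has probability at most $5/(4D)$, and guessing $u_i$ from $y_i$ fails with probability at most $1/(4D)$. Fano's inequality gives
$$\kappa\ge\log\frac{4D}5-\log2-\frac{\log D}{4D}\ge\log\frac D3.\qquad\square$$

Now suppose that two parties know a cut matrix $H$. One holds weights μ that summarize the prior and all trades on the inside. The other holds weights ν for the outside. *Pricing across the cut* means estimating $\sum_{u,y}\mu(u)\nu(y)e^{H(u,y)}$ within a factor $e^{\pm\varepsilon}$.

**Theorem 1** *Let $H$ be any cut matrix, let κ be its capacity, and let $\varepsilon\in(0,1)$.*

*(a) Every μ has an ε-sketch supported on $O(e^{2\kappa}\varepsilon^{-2}\log|\Omega|)$ rows. Sending this sketch suffices for pricing across the cut.*

*(b) Any randomized interactive protocol that prices across the cut for all μ and ν, with $\varepsilon=1/2$ and success probability $2/3$, exchanges $\Omega(e^{\kappa/2})$ bits.*

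**Proof:** By Lemma 2, $\sigma\le144e^{2\kappa}$. Part (a) follows from Lemma 1 with $\hat s=s_\mu$ and $\gamma=1/2$, because the quantity to be estimated is $\sum_y\nu(y)\mu[y]$.

For (b), take a diagonal of size $D\ge e^{\kappa/2}/4$. Suppose that the parties hold sets $A,B\subseteq\{1,\dots,D\}$. Let $\mu(u_j)=e^{\alpha_j}$ for $j\in A$, let $\nu(y_i)=e^{-H(u_i,y_i)-\alpha_i}$ for $i\in B$, and let all other weights be zero.

The quantity to be estimated is $\sum_{i\in B,j\in A}E_{ij}$. It is at least 1 if the sets intersect, and at most $1/4$ otherwise. Since $e<4$, the protocol decides whether the sets are disjoint. This requires $\Omega(D)$ bits, by the theorem of Kalyanasundaram and Schnitger [10]. □

For domains of polynomial size, messages of polynomial size therefore exist if and only if $\kappa=O(\log n)$. Part (b) concerns methods that, like the junction tree algorithm, work for all weights on the two sides. It does not exclude algorithms that rely on special weights, such as those for high temperatures.

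The following bound on capacity is often convenient.

**Proposition 1** *If $|H(u,y)-\log A(u,y)|\le W$ for all $u,y$, where $A$ is a positive matrix of rank $r$, then $\kappa(H)\le\log r+2W$.*

**Proof:** Fix μ, and let $\pi_y(u)\propto\mu(u)A(u,y)$. Then $\mu_y\le e^{2W}\pi_y$. The distributions $\pi_y$ span a space of dimension at most $r$. Choose among them a basis of maximum volume. By Cramer's rule, every $\pi_y$ has coefficients in $[-1,1]$ in this basis, so it is bounded entrywise by the sum of the basis vectors. Hence $\sigma\le re^{2W}$, and Lemma 2 applies. □

**Example 1** Let $G$ be a chain of binary variables, whose values we read as $\pm1$. For $i<j$, let the security $[X_i=X_j]$ have
$$\Delta_{ij}=(1-\omega)\,\omega^{j-i}a_ia'_j+\frac{c_{ij}}{(j-i)^2}.$$
Here $0<\omega<1$, and the numbers $a_i,a'_j,c_{ij}$ are arbitrary reals bounded in absolute value by a constant. The position per variable is bounded. However, the traded pairs can form a complete graph, and for $\omega=1-n^{-1/2}$ the total position across a separator can be of order $\sqrt n$.

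At the separator $X_k$, the crossing terms of the first kind depend on the inside only through $\sum_{i<k}\omega^{k-i}a_ix_i$. Rounding this sum to a multiple of $1/n$ leaves $O(n^2)$ values and changes $H$ by $O(1)$. The crossing terms of the second kind total $O(\log n)$. By Proposition 1, $\kappa=O(\log n)$.

## 4 Efficient Price Updating for Securities on Two Variables

Theorem 1 does not say how to find a sketch. Each sensitivity is a maximum over exponentially many columns. In this section we overcome that obstacle for *pair securities*, which mention at most two variables.

Write $h=h'+h''$, where $h'$ consists of pair securities and $h''$ consists of arbitrary securities. We use three parameters.

- λ is the largest total position, over all nodes $t$ and variables $X\in Y_t$, of the securities of $h'$ that cross $t$ and mention $X$.
- $d$ is the largest domain size of a variable in a crossing security of $h'$, or 1 if there is none.
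- $W$ is the largest total position of the securities of $h''$ that cross any one node.

Securities on cliques affect neither these parameters nor the capacity. The following is our main theorem.

**Theorem 2** *Given the junction tree, the portfolio, and $\varepsilon,\gamma\in(0,1)$, a randomized algorithm computes $\hat Z$ such that $|\log\hat Z-\log Z(h)|\le\varepsilon$ with probability at least $1-\gamma$. Its running time is*
$$(2+\lambda)^{O(d(\kappa(h')+1))}\;e^{O(W)}$$
*times a polynomial in the input size, $1/\varepsilon$ and $\log(1/\gamma)$. The algorithm does not need to know $\kappa(h')$.*

**Proof:** We first show how to bound sensitivities, and then pass sketches up the tree.

*Bounding sensitivities.* A crossing pair security mentions exactly one outside variable. Each cut matrix can therefore be written explicitly as
$$H(u,y)=f(u)+g(y)+\sum_kv_k(u,y_k)+R(u,y),\qquad|R|\le W.$$
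Here $v_k$ collects the crossing securities of $h'$ that mention the outside variable $X_k$, and we omit $k$ if there are none. After moving $v_k(u,1)$ into $f$, we have $v_k(u,1)=0$ and $|v_k(u,a)|\le\lambda$.

Represent $y$ by the indicators of the events $y_k=a$. The sum over $k$ is then an inner product
$$K(u,y)=\langle v(u),y\rangle,$$
and $\kappa(K)\le\kappa(h')$. A *fractional valuation* $p$ assigns a probability vector to each of these variables. Let $\bar K(u,p)=\langle v(u),p\rangle$ be the extension of $K$ to all fractional valuations. Theorem 3, proved in the next section, states that
$$\sigma(\bar K)\le(2+\lambda)^{O(d(\kappa(K)+1))}.\tag{2}$$

Let ρ be an explicit list of positively weighted rows. Put $\rho'=\rho e^f$, and let $\bar s(u)$ be the sensitivity of $u$ in $\bar K$ for the weights $\rho'$. Then
$$-\log\bar s(u)=\min_p\ \log\sum_{u'}\frac{\rho'(u')}{\rho'(u)}\,e^{\langle v(u')-v(u),\,p\rangle}.$$
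The objective is convex, and its partial derivatives are bounded by $2\lambda$. Projected gradient descent finds the minimum to within $\log2$ in a number of steps polynomial in $n$, $d$ and λ. We can thus compute $\hat s$ with
$$e^{2W}\bar s(u)\le\hat s(u)\le2e^{2W}\bar s(u).\tag{3}$$

The term $g$ does not affect the conditional probabilities $\rho_y(u)$, and $R$ changes them by a factor of at most $e^{2W}$. Hence $\hat s$ bounds the sensitivities of ρ in $H$. Its sum is at most $2e^{2W}\sigma(\bar K)$.

*Passing sketches.* If $t$ has children $t_1,t_2$, then $U_t$ is the disjoint union of $B_t\setminus S_t$, $U_{t_1}$ and $U_{t_2}$. Write a row as $(w,u_1,u_2)$ accordingly. Together with the valuation $z$ of $S_t$, the part $w$ determines valuations $z_1,z_2$ of the children's separators. Factors for missing children are omitted below.

> **Algorithm 1:** SketchPrice
>
> **Input:** The tables $\psi_t$, the portfolio $h$, and $\varepsilon,\gamma$.
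> **Output:** An estimate of $Z(h)$.
>
> For each node $t$, children first, and each valuation $z$ of $S_t$:
>
> 1. List the nonzero values of $\rho(w,u_1,u_2)=\psi_t(w,z)\,\hat\mu_{t_1,z_1}(u_1)\,\hat\mu_{t_2,z_2}(u_2)$.
> 2. Compute bounds $\hat s$ for ρ as in (3).
> 3. Sample $\hat\mu_{t,z}$ by Lemma 1, with accuracy $\delta=\varepsilon/\tau$ and failure probability $\gamma/\Gamma$. If $\rho=0$, set $\hat\mu_{t,z}=0$.
>
> Return $\hat Z=\sum_x\hat\mu_{\mathrm{root}}(x)\,e^{h(x)}$.

There are at most Γ sampling steps, so all of them succeed with probability at least $1-\gamma$. Assume that they do. Let $\mu_{t,z}$ be the product of the tables in the subtree of $t$, with $S_t$ set to $z$. Let $\tau_t$ be the number of nodes in that subtree. We show by induction that $\hat\mu_{t,z}$ is a $\tau_t\delta$-sketch of $\mu_{t,z}$.

Fix a column $y$ and consider the sum $\rho[y]$. Once $w$ and $u_2$ are also fixed, every variable outside $U_{t_1}$ has a value. The remaining sum over $u_1$ is then a nonnegative multiple of $\hat\mu_{t_1,z_1}[y']$ for one column $y'$ at $t_1$. Replacing $\hat\mu_{t_1,z_1}$ by $\mu_{t_1,z_1}$ therefore changes $\rho[y]$ by a factor within $e^{\pm\tau_{t_1}\delta}$.

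The same argument next applies to $t_2$, and the two replacements turn ρ into $\mu_{t,z}$. Step 3 contributes one more factor within $e^{\pm\delta}$, which completes the induction. At the root, the claim says that $|\log\hat Z-\log Z(h)|\le\varepsilon$.

Finally, by (2), every sketch has at most
$$N=(2+\lambda)^{O(d(\kappa(h')+1))}\,e^{2W}\,\tau^2\varepsilon^{-2}\log(2\Gamma|\Omega|/\gamma)$$
entries. Every list in Step 1 has at most $\Gamma N^2$ entries, and the running time follows. □

By (1), the algorithm also gives the price of *any* security to within $O(\varepsilon)$, since adding that security to $h''$ raises $W$ by at most 1. Moreover, errors do not accumulate over trades.

**Corollary 1** *Suppose that the market maker runs Algorithm 1 after the $i$th trade with failure probability $\gamma/(2i^2)$, and charges the change in its recorded value of $b\log\hat Z$, which starts at 0. With probability at least $1-\gamma$, every run of consecutive trades is charged within $2\varepsilon b$ of its LMSR cost, and the loss at any outcome $x$ is at most $b\log(1/\Pr_0(x))+\varepsilon b$.*

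**Proof:** By a union bound, all estimates are accurate with probability at least $1-\gamma$. The charges telescope. The payout is $bh(x)$, and $Z(h)\ge\Pr_0(x)e^{h(x)}$. □

Taking $G$ to have no edges gives the statement about Ising models.

**Corollary 2** *Consider Ising models on $n$ spins with arbitrary fields and with couplings of arbitrary signs such that $\max_j\sum_i|J_{ij}|=O(1)$. Suppose that we are given a binary tree with the spins as leaves, and that the couplings leaving each subtree have capacity $O(\log n)$. Then the partition function has a fully polynomial randomized approximation scheme.*

Theorem 2 also competes with every way of adding hidden variables to the junction tree. Suppose that some such enlargement, with polynomially many hidden states per separator, represents $e^{h'}$ within a polynomial factor at every outcome. Proposition 1 then gives $\kappa(h')=O(\log n)$. For bounded λ and $d$, Algorithm 1 prices $h'$ in polynomial time without being told the hidden variables.

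## 5 The Total Sensitivity of Fractional Valuations

In this section we prove (2). Rounding a fractional valuation at random nearly preserves the relative weights of two rows if the rows are close. We will show that small capacity forces the rows into a few classes of close rows. The argument is in the spirit of entropy bounds from combinatorial dimension [16], with diagonals in place of shattered sets.

Closeness is measured by
$$\Phi(w)=\sum_k\varphi(w_k),\qquad\varphi(a)=\min(a^2,|a|).$$
The function $\sqrt\varphi$ is concave and increasing on $[0,\infty)$ and vanishes at 0, so it is subadditive. Consequently,
$$\Phi(w+w')\le2\Phi(w)+2\Phi(w').\tag{4}$$

**Lemma 3** *Let $\mathcal A\subset[-\lambda,\lambda]^r$ be finite. Suppose that the matrix $\langle v,y\rangle$, with $v\in\mathcal A$ and $y\in\{0,1\}^r$, has no diagonal of size $m$, where $m\ge2$. Put*
$$\theta=\log(4m^2),\qquad\ell=\lceil\log_2(2+2\lambda)\rceil.$$
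*Then $\mathcal A$ can be partitioned into at most $(2m^2)^{\ell+1}$ classes such that $\Phi(v-v')\le112\,\ell\theta$ within each class.*

**Proof:** We will use the following observation repeatedly. Let $\mathcal B\subseteq\mathcal A$ be nonempty. Assign to each $v\in\mathcal B$ a number $\alpha(v)$ and a possibly random column $y(v)$, and define
$$\mathrm{gap}(v,v')=\langle v-v',y(v)\rangle+\alpha(v)-\alpha(v').$$
Call $v'$ a *rival* of $v$ if $\Pr[\mathrm{gap}(v,v')<\theta]>1/(2m^2)$.

*Claim. Some $v\in\mathcal B$ has at least $|\mathcal B|/(2m^2)$ rivals in $\mathcal B$.*

Suppose not. Draw $v_1,\dots,v_m$ independently and uniformly from $\mathcal B$, together with their columns. For $i\ne j$, the probability that $v_j$ is a rival of $v_i$ is less than $1/(2m^2)$. Hence $\Pr[\mathrm{gap}(v_i,v_j)<\theta]<1/m^2$, and with positive probability all these gaps are at least θ. In that case $\sum_{i\ne j}E_{ij}\le m^2e^{-\theta}=1/4$, which gives a diagonal of size $m$. This proves the claim.

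Now let $\mathcal B_0\subseteq\mathcal A$ have more than $(2m^2)^{\ell+1}$ points. We show in two steps that it contains two close points.

*Step 1: finding a small box.* For $i=0,\dots,\ell$, we construct an axis-parallel cube $Q_i$ of side $2\lambda/2^i$ and a set $\mathcal B_i\subseteq\mathcal B_0$. The set will have at least $|\mathcal B_0|/(2m^2)^i$ points, all within $\ell_1$-distance $i\theta$ of $Q_i$. Start with $Q_0=[-\lambda,\lambda]^r$.

Let $c$ be the center of $Q_i$. For $v\in\mathcal B_i$, set $y(v)_k=1$ if $v_k\ge c_k$ and $y(v)_k=0$ otherwise, and set
$$\alpha(v)=-\sum_k\max(v_k-c_k,0).$$
Let $O_y$ be the set of points $x$ with $x_k\ge c_k$ when $y_k=1$ and $x_k\le c_k$ when $y_k=0$. Checking each coordinate gives
$$\langle v'-c,y\rangle+\alpha(v')=-\mathrm{dist}_1(v',O_y).$$
Since $v\in O_{y(v)}$, it follows that $\mathrm{gap}(v,v')=\mathrm{dist}_1(v',O_{y(v)})$.

Choose $v$ by the claim. Let $\mathcal B_{i+1}$ be its set of rivals, and let $Q_{i+1}=Q_i\cap O_{y(v)}$. The distance from a real number to the intersection of two overlapping intervals is the larger of its distances to them. Applying this in each coordinate shows that every point of $\mathcal B_{i+1}$ is within $i\theta+\theta$ of $Q_{i+1}$.

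*Step 2: finding two close points.* The cube $Q_\ell$ has side at most 1. Let $q$ be its lowest corner. Each $v\in\mathcal B_\ell$ can be written as
$$v=q+\bar v+\eta(v),\qquad\bar v\in[0,1]^r,\quad\|\eta(v)\|_1\le\ell\theta.$$
Now let $y(v)$ have independent coordinates with mean $\bar v$, and let $\alpha(v)=-\|\bar v\|_2^2/2$. With $w=\bar v-\bar v'$, we have
$$\mathrm{gap}(v,v')\ge\tfrac12\|w\|_2^2+\langle w,y(v)-\bar v\rangle-2\ell\theta.$$

By Hoeffding's inequality, the middle term is below $-\|w\|_2^2/4$ with probability at most $e^{-\|w\|_2^2/8}$. If $\|w\|_2^2\ge12\ell\theta$, the gap is therefore at least θ except with probability at most $e^{-\theta}=1/(4m^2)$. Thus every rival of $v$ has $\|w\|_2^2<12\ell\theta$.

Since $|\mathcal B_\ell|>2m^2$, the claim gives a point $v$ with a rival $v'\ne v$. By (4),
$$\Phi(v-v')\le2\|w\|_2^2+2\|\eta(v)-\eta(v')\|_1\le28\,\ell\theta.$$

To finish, take a maximal subset of $\mathcal A$ in which any two distinct points have $\Phi(v-v')>28\ell\theta$. We have shown that it has at most $(2m^2)^{\ell+1}$ points. By maximality, each point of $\mathcal A$ can be assigned to one of them whose difference from it has $\Phi\le28\ell\theta$. By (4), two points with the same assignment satisfy $\Phi(v-v')\le112\ell\theta$. □

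**Theorem 3** *Let $K(u,y)=\sum_kv_k(u,y_k)$, where each $y_k$ takes at most $d$ values, $v_k(u,1)=0$, and $|v_k(u,a)|\le\lambda$. Its extension $\bar K$ to fractional valuations satisfies*
$$\sigma(\bar K)\le(2+\lambda)^{O(d(\kappa(K)+1))}.$$

**Proof:** Write $\kappa=\kappa(K)$ and $m=D(K)+1$, and define θ and ℓ as in Lemma 3. By Lemma 2, $m\le4e^\kappa$, so $\theta=O(\kappa+1)$.

For each value $a\in\{2,\dots,d\}$, let $v^a(u)=(v_k(u,a))_k$, where $k$ ranges over the variables that have this value. Consider the columns of $K$ in which every variable equals 1 or $a$. They form the matrix $\langle v^a(u),y\rangle$ with $y$ a 0/1 vector, and this matrix has no diagonal of size $m$.

Apply Lemma 3 for each $a$, and take the common refinement of the resulting partitions of the rows. We obtain at most $e^{d(\ell+1)\theta}$ classes. For rows $u,u'$ in one class, put $c_k=\max_a|v_k(u',a)-v_k(u,a)|$. Then
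$$\sum_k\varphi(c_k)\le\sum_a\Phi\big(v^a(u')-v^a(u)\big)\le112\,d\ell\theta.$$

Let $p$ be a fractional valuation, and draw the values $y_k$ independently according to $p$. A random variable $\xi\in[-c,c]$ satisfies
$$\log\mathbb E\,e^{\xi-\mathbb E\xi}\le\min(c^2/2,\,2c)\le2\varphi(c),$$
by Hoeffding's lemma and the trivial bound. With $\Lambda=224\,d\ell\theta$, it follows that for $u,u'$ in one class,
$$\mathbb E_y\,e^{\langle v(u')-v(u),\,y\rangle}\le e^{\Lambda}\,e^{\langle v(u')-v(u),\,p\rangle}.\tag{5}$$

Suppose first that μ is supported on one class, and let $\mu(u)>0$. Multiplying (5) by $\mu(u')/\mu(u)$ and summing over $u'$ gives
$$\mathbb E_y\big[1/\mu_y(u)\big]\le e^\Lambda/\mu_p(u).$$
Some ordinary valuation $y$ therefore has $\mu_p(u)\le e^\Lambda\mu_y(u)$. As $p$ was arbitrary, the sensitivities of μ in $\bar K$ sum to at most $e^\Lambda\sigma(K)$.

For general μ, deleting the rows outside the class of $u$ can only increase $\mu_p(u)$. Summing over the classes and applying Lemma 2, we obtain
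$$\sigma(\bar K)\le e^{d(\ell+1)\theta}\cdot e^\Lambda\cdot144e^{2\kappa}=e^{O(d\ell(\kappa+1))}.$$
The theorem follows because $\ell=O(\log(2+\lambda))$. □

We have not optimized the constants. Algorithm 1 chooses its sample sizes from the sensitivities it computes, so these constants enter only the analysis.

## 6 Securities on More Variables

Theorem 1 holds for all securities, whereas Theorem 2 uses capacity only for pairs. We now show that some such restriction is necessary.

The second part of the next proposition uses a case of the noisy XOR conjecture. Draw $M=\lceil n^{3.25}\rceil$ independent uniform 7-tuples $T_j$ of indices. For $x\in\{\pm1\}^n$, let $x_{T_j}$ be the product of the corresponding coordinates. In the *null* case, each tuple gets a uniformly random sign $\beta_j$. In the *planted* case, $\beta_j$ equals $a_{T_j}$ for a hidden uniform $a\in\{\pm1\}^n$, flipped independently with probability $1/4$.

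The conjecture is that no polynomial-time algorithm distinguishes the two cases with constant advantage. Known polynomial-time algorithms need about $n^{3.5}$ tuples [3], and [8] gives evidence for this threshold.

**Proposition 2** *Let the variables be binary, let $\Pr_0$ be uniform, and let $G$ have no edges. Consider estimating $\log Z(h)$ within $1/2$ in randomized polynomial time.*

*(a) Unless NP = RP, this is impossible for portfolios that consist of one CNF security and have $\kappa\le\log2$.*

*(b) Under the conjecture above, it is impossible for portfolios of securities on at most seven variables, with bounded position per variable and $\kappa\le\log(n+1)+2$.*

**Proof:** (a) Let $F$ have at most one satisfying valuation, and let $h=(n+2)F$. For every cut matrix $H$, the matrix with entries $e^{H(u,y)}$ has rank at most 2. So $\kappa\le\log2$ by Proposition 1. We have $Z=1$ if $F$ is unsatisfiable, and $Z\ge e^2$ otherwise. Valiant and Vazirani [21] showed that distinguishing these cases in randomized polynomial time implies NP = RP.

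(b) Give each security $[x_{T_j}=\beta_j]$ the coefficient $\Delta_j=4n/M$. For fixed $x$, the expectation of $h(x)$ is $2n$ in the null case. In the planted case, given $a$, it is $2n+n(\langle a,x\rangle/n)^7$.

By Hoeffding's inequality, $h(x)$ differs from its expectation by more than 1 with probability at most $2e^{-M/(8n^2)}=o(2^{-n})$. With high probability, then, the difference is at most 1 for every $x$. By the Chernoff bound, with high probability each variable also occurs in at most $14M/n$ tuples, so its position is at most 56.

At every cut, the expectation depends on the inside only through the inside part of $\langle a,x\rangle$, which takes at most $n+1$ values. Proposition 1 gives $\kappa\le\log(n+1)+2$ in both cases. However, $\log Z\le2n+1$ in the null case, while the outcome $a$ alone gives $\log Z\ge(3-\log2)n-1$ in the planted case. An estimate of $\log Z$ would distinguish them. □

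## 7 Future Work

Several questions remain open. Does Theorem 2 extend to securities on three to six variables? Can the factor $\log(2+\lambda)$ in the exponent be removed, so that the algorithm matches Theorem 1 for unbounded positions as well? Can the sketches be computed deterministically? Finally, we have taken the network as given. It would be useful to find a junction tree of small capacity automatically, and to revise it as trades arrive.
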